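# The Price of Nonnegative Weights in Policy Evaluation with Latent Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting estimators of policy value are usually required to have nonnegative weights. Bennett and Kallus (2019) showed how to balance confounders that are seen only through proxies, but their theory allows weights of both signs. We show that their consistency guarantee cannot be extended to nonnegative weights, and we determine what the constraint costs. Every estimator that is nondecreasing in the outcomes has an error floor that does not shrink with the sample size, and nonnegative balancing attains it. With two treatments, bounded outcomes and $q$ Gaussian proxies, the floor for the worst policy takes one of three forms. It is zero under logistic logging, of order $q^{-5/2}$ when both propensities are log-concave but not logistic, and of order $q^{-3/2}$ otherwise. For fixed threshold policies and bounded analytic inverse propensities, the sharp rate is $\exp(-\Theta(q^{1/3}))$.

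## 1 Introduction

New treatment policies are often evaluated by reweighting logged outcomes. Nonnegative weights that average to one are especially attractive. The estimate stays within the range of the data, and a better outcome for a patient never makes the policy look worse. When confounders are observed and treatments overlap, this restriction does not prevent consistency, because inverse propensity score (IPS) weights are themselves nonnegative.

Latent confounders change the picture. Bennett and Kallus (2019) choose weights that minimize a worst-case imbalance, computed from the posterior of the confounders given proxies. Their algorithm has an optional simplex constraint. They note in their Section 4.2 that their theory does not cover it. In their simulations the constrained estimator is often less accurate, but its error still falls steadily with the sample size. This leaves open whether negative weights are really needed.

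We show that they are, and that the simulated design is an exception. We first identify an error floor shared by all monotone estimators, linear or not. It is positive for some policy whenever treatment is confounded, is independent of the proxies given the confounders, and the proxies have bounded likelihood ratios. Our main results give the exact order of the floor for Gaussian proxies. For the worst policy there are three regimes, in every dimension and at every level of outcome smoothness (Theorem 3). Only logistic logging has no floor, and mixing in any amount of uniform exploration moves it to the worst regime. For threshold policies we prove matching stretched-exponential bounds with exponent $1/3$ (Theorem 4).

## 2 Problem

### 2.1 Setting and Assumptions

A unit has latent confounders $Z\in\mathbb R^p$, proxies $X$, a treatment $T\in\{1,\dots,m\}$ with $m\ge2$, and potential outcomes $Y(t)\in[-1,1]$. We observe $n$ iid copies of $(X,T,Y)$, where $Y=Y(T)$. A policy chooses $t$ with probability $\pi_t(X)$ and has value $\tau^\pi=\mathbb E\sum_t\pi_t(X)Y(t)$. Write
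$$
e_t(z)=\mathbb P(T=t\mid Z=z),\quad \mu_t(z)=\mathbb E[Y(t)\mid Z=z],\quad \nu_t(x,t')=\mathbb E[\mu_t(Z)\mid X=x,T=t'].
$$

**Assumption 1 (Latent Ignorability).** For each $t$, $Y(t)\perp(X,T)\mid Z$ and $e_t>0$. The posterior of $Z$ given $(X,T)=(x,t)$ has a density $\varphi(\cdot\,;x,t)$ with respect to the law $\mathbb P_Z$ of $Z$.

It follows that $\bar\nu:=\nu_T(X,T)=\mathbb E[Y\mid X,T]$ and that $\tau^\pi=\tau^\pi(\mu)=\mathbb E\sum_t\pi_t(X)\mu_t(Z)$.

We suppose $\mu\in\mathcal F=\mathcal H_\alpha^m$ for some $\alpha\ge0$. Here $\mathcal H_0$ consists of all measurable functions bounded by one. For $\alpha>0$, $\mathcal H_\alpha$ is the unit Hölder ball: derivatives of order less than $\alpha$ are bounded by one, and those of order $\lceil\alpha\rceil-1$ are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant one.

### 2.2 The Monotone Evaluation Task

An estimator may use the exact law of $(Z,X,T)$. Its *risk* is the supremum of $\mathbb E|\hat\tau-\tau^\pi|$ over outcome laws with $\mu\in\mathcal F$.

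The balancing estimator of Bennett and Kallus is $\hat\tau_{W^*}=\frac1n\sum_iW_i^*Y_i$, where for a fixed $\gamma>0$,
$$
W^*=\operatorname*{arg\,min}_{W\in\mathcal W}\ \Psi(W)^2+\frac{\gamma}{n^2}\|W\|_2^2,\qquad \Psi(W)=\sup_{\mu\in\mathcal F}|B(W,\mu)|, \tag{1}
$$
$$
B(W,\mu)=\frac1n\sum_{i,t}\big(W_i\mathbf 1\{T_i=t\}-\pi_t(X_i)\big)\nu_t(X_i,T_i).
$$
We compare $\mathcal W=\mathbb R^n$, the orthant $\mathbb R^n_+$, and the simplex $n\Delta^n$.

**Definition 1 (Monotone Estimator).** An estimator is *monotone* if it is nondecreasing in each $Y_i$ when the rest of the data is held fixed.

Examples include (1) on the orthant or the simplex, normalized and clipped IPS, matching, stratification and weighted medians.

### 2.3 Related Work

Nonnegative weights are standard in balancing with observed confounders (Hainmueller, 2012; Zubizarreta, 2015; Kallus, 2018). There, negative weights are usually understood as extrapolation under poor overlap (Arbour et al., 2026). Our lower bounds hold under strict overlap and at every sample size.

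The closest results come from the measurement error literature. Pearl (2010) and Kuroki and Pearl (2014) recover effects by inverting the proxy distribution. McCaffrey et al. (2013) derive unbiased weights for error-prone covariates, and Lockwood and McCaffrey (2016) give necessary and sufficient conditions for valid matching and weighting. The action bridge functions of Kallus et al. (2021) solve a related integral equation. Wen and Yan (2024) use positive weights to balance the means of mismeasured covariates.

These works describe when and how bias can be removed. We ask how much must remain under a sign constraint, and we know of no earlier sharp rates for this question. Theorem 1 is a duality argument in the style of Donoho (1994), and Lemma 1 adapts a known logistic–normal identity. The main new results are Theorems 2–4. The proof of Theorem 3 borrows the local scale function of Fefferman and Phong (1978) and an inequality of Glaeser (1963).

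## 3 Limits of Monotone Evaluation

### 3.1 The Error Floor

A monotone estimator is defeated by a form of Simpson's paradox: every observable stratum has a nonnegative mean outcome, yet the policy has negative value.

**Definition 2 (Floor).** $b(\pi)=\sup\{-\tau^\pi(\mu):\mu\in\mathcal F,\ \bar\nu\ge0\text{ a.s.}\}$.

**Theorem 1.** *Under Assumption 1, every monotone estimator has risk at least $b(\pi)$, for every $n$. As $n\to\infty$, the risk of $\hat\tau_{W^*}$*

1. *tends to $b(\pi)$ if $\mathcal W=\mathbb R_+^n$;*
2. *is at most $2b(\pi)+o(1)$ if $\mathcal W=n\Delta^n$;*
3. *tends to zero if $\mathcal W=\mathbb R^n$, provided $\tau^\pi(\mu)=0$ for all $\mu\in\mathcal F$ with $\bar\nu=0$ a.s.*

See Appendix A.1 for the proof. Nonnegative balancing is thus asymptotically minimax among monotone estimators, and it remains to find the size of $b(\pi)$.

### 3.2 Infeasibility of Consistent Nonnegative Weighting

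Let $Z$ be uniform on $\{1,2\}$. Given $Z$, let $X,T\in\{1,2\}$ be independent, each equal to $Z$ with probability $3/4$. Consider the policy that gives the treatment different from $X$.

The weights $-1$ on $\{X=T\}$ and $13/3$ on $\{X\ne T\}$ are unbiased for every outcome model. Now take $\mu_t(z)=1$ for $z=t$ and $\mu_t(z)=-1$ otherwise. Then $\bar\nu$ is $4/5$ on $\{X=T\}$ and zero elsewhere, while $\tau^\pi=-1/2$. So for $\alpha=0$, signed weights are root-$n$ consistent and every monotone estimator has risk at least $1/2$.

This failure is typical.

**Theorem 2.** *Let Assumption 1 hold, with $\alpha=0$ and $T\perp X\mid Z$. Suppose there are a treatment $t$, a constant $M$ and sets $A,A'$ of positive probability such that*
$$
0<\inf_Ae_t\le\sup_Ae_t<\inf_{A'}e_t,\qquad \mathbb P(X\in\cdot\mid Z\in A)\le M\,\mathbb P(X\in\cdot\mid Z\in A').
$$
*Then $b(\pi)>0$ for some deterministic policy.*

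Appendix A.2 has the proof. Whenever $T$ depends on $Z$, the first condition holds for some bounded $A,A'$. The second then holds for finitely many binary test items with response probabilities in $(0,1)$, and for finitely many measurements with independent Laplace or logistic errors. Gaussian proxies have unbounded likelihood ratios and need a finer analysis.

## 4 Sharp Rates for Gaussian Proxies

### 4.1 Gaussian Proxy Class

Throughout this section we impose Assumption 1 and the following two conditions.

**Assumption 2 (Gaussian Proxies).** We have $m=2$ and $X=Z+\sigma\xi$, where $\xi\sim\mathcal N(0,I_p)$ is independent of $(Z,T)$. We write $\epsilon=\sigma^2=1/q$.

This describes the average of $q$ independent measurements with unit noise. The average is sufficient for $Z$, so conditioning a policy on it changes neither its value nor its floor.

**Assumption 3 (Smoothness).** The density $f$ of $Z$ is smooth and positive, and it and each of its derivatives are $O(e^{-N|z|})$ for every $N$. Each $\log e_t$ is smooth, and each of its derivatives of order at least two is bounded.

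Constants below may depend on $p,\alpha,f$, the propensities and a given cutoff, but not on $q$.

Let $\tilde u(x)=\mathbb E\,u(x+\sigma\xi)$ and $h_t=1/e_t$. For one treatment, dropping its index, put
$$
g=\mu_tf/h,\qquad G=\tilde g,\qquad H=\widetilde{hg}.
$$
Then $\nu_t(x,t)$ has the sign of $G(x)$, and the treatment contributes $\int\pi_tH$ to the value. Therefore
$$
b(\pi)=\sum_t\sup\Big\{-\int\pi_tH:\ \mu_t\in\mathcal H_\alpha,\ G\ge0\Big\}, \tag{2}
$$
and each summand is nonnegative. Taking Fourier transforms shows that $G=0$ forces $g=0$. By Theorem 1, unconstrained balancing is therefore consistent in every model of this section.

**Lemma 1.** *Suppose $e_t(z)\propto\exp(\beta_t^\top z+c_t)$, and let $\beta_{st}=\beta_s-\beta_t$. Then $b(\pi)=0$ for every policy, and the nonnegative weights*
$$
w(x,t)=\sum_s\exp\big(c_s-c_t+\beta_{st}^\top x-\epsilon|\beta_{st}|^2/2\big)\,\pi_t(x-\epsilon\beta_{st})
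$$
*are unbiased for every outcome model. If $\mathcal F$ is instead the unit ball of a product of RKHSs with a bounded continuous kernel, and $\mu\in\mathcal F$, then (1) on the simplex has error $O_p(n^{-1/2})$.*

The proof is in Appendix A.3. For constant policies these are the logistic–normal weights of McCaffrey et al. (2013). The underlying shift of the proxy goes back to Stefanski and Carroll (1987).

### 4.2 Worst-Case Policies

For a multi-index $j$, we have $\partial^j\tilde u(x)=\sigma^{-|j|}\mathbb E[u(x+\sigma\xi)\mathrm{He}_j(\xi)]$, where $\mathrm{He}_j$ is the Hermite polynomial. Parseval's identity and Cauchy–Schwarz give
$$
\Big|H(x)-\sum_{|j|<r}\frac{\epsilon^{|j|}}{j!}\,\partial^j\tilde h(x)\,\partial^jG(x)\Big|\le\Delta_r(h)\,\Delta_r(g), \tag{3}
$$
where $\Delta_r(u)$ is the distance in $L^2(\mathcal N(x,\epsilon I))$ from $u$ to the polynomials of degree less than $r$. By Assumption 3, $h$ belongs to this space for small $\epsilon$.

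The leading term $\tilde hG$ is nonnegative, which suggests that $H$ can turn negative only near zeros of $G$. The next definition describes which zeros matter.

**Definition 3 (Obstruction).** An *obstruction of order $k$* consists of a treatment $t$, a point $z_0$, a unit vector $v$ and a real polynomial $P$ of degree at most $k$, such that $P(\partial_v)^2h_t(z_0)<0$.

An obstruction of order one exists exactly when some $e_t$ is not log-concave. One might expect the lowest order of an obstruction to be arbitrary. The identity $e_1+e_2=1$ rules this out.

**Lemma 2.** *If $e_1$ and $e_2$ are log-concave, they depend on $z$ only through one projection $v^\top z$. In that case either $\log(e_1/e_2)$ is affine, or there is an obstruction of order two.*

See Appendix A.4. Next we turn an obstruction into a lower bound on $b_q^*=\sup_\pi b(\pi)$.

**Lemma 3.** *Suppose there is an obstruction of order $k$, and let $r=2k+1$. Then $b_q^*>0$ for every $q$, and $b_q^*\ge c\,\sigma^{r+\min(\alpha,r)}$ for large $q$.*

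The construction, in Appendix A.5, uses a policy that assigns one treatment on bands of width of order $1/q$. No other policy is harder, up to a constant.

**Lemma 4.** *For $q\ge1$, we have $b_q^*\le C\sigma^{r+\min(\alpha,r)}$ with $r=3$. If both propensities are log-concave, the bound also holds with $r=5$.*

Appendix A.6 has the proof. Together, Lemmas 1–4 give our first main theorem.

**Theorem 3.** *Under Assumptions 1–3, for every $p\ge1$ and $\alpha\ge0$, exactly one of the following holds.*

1. *The log-odds $\log(e_1/e_2)$ is affine, and $b_q^*=0$ for every $q$.*
2. *Both propensities are log-concave, the log-odds is not affine, and $b_q^*\asymp q^{-(5+\min(\alpha,5))/2}$ as $q\to\infty$.*
3. *Some propensity is not log-concave, and $b_q^*\asymp q^{-(3+\min(\alpha,3))/2}$ as $q\to\infty$.*

*In the last two cases $b_q^*>0$ for every $q$.*

A bounded concave function on $\mathbb R^p$ is constant. Hence every confounded model whose propensities are bounded away from zero falls in the third case.

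### 4.3 Threshold Policies

The hardest policy in Theorem 3 changes with $q$. We now take $p=1$ and fix a *threshold policy*, which gives one treatment above a cutoff $x_0$ and the other below it. Each cutoff has two such policies.

**Assumption 4 (Analytic Overlap).** Both $h_1$ and $h_2$ extend holomorphically to a strip $|\operatorname{Im}z|<a$, where they are bounded by a constant $M$.

**Lemma 5.** *Under Assumption 4, every threshold policy has $b(\pi)\le\exp(-cq^{1/3})$ for large $q$.*

Call a function on $(0,\infty)$ a *positive transform* if it equals $\int e^{-su}\,\lambda(du)$ for some positive measure $\lambda$ on $\mathbb R$.

**Lemma 6.** *Under Assumption 4, suppose $\pi_t(x)=\mathbf 1\{x>x_0\}$ and $h_t(x_0-s)/s$ is not a positive transform. Then $b(\pi)\ge\exp(-Cq^{1/3})$ for large $q$. The same holds with $\mathbf 1\{x<x_0\}$ and $h_t(x_0+s)/s$.*

These are proved in Appendices A.7 and A.8. Appendix A.9 shows that the hypothesis of Lemma 6 can fail for both policies at no more than one cutoff, which gives our second main theorem.

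**Theorem 4.** *Let Assumptions 1–4 hold with $p=1$, any $\alpha\ge0$, and $e_1$ nonconstant. Every threshold policy has $b(\pi)\le\exp(-cq^{1/3})$ for large $q$. At every cutoff, with at most one exception, at least one of the two threshold policies has*
$$
b(\pi)=\exp\big(-\Theta(q^{1/3})\big).
$$

## 5 Examples

The simulations of Bennett and Kallus use $Z\sim\mathcal N(0,1)$, softmax logging, and Gaussian proxies of total precision $q=41/4$. Lemma 1 applies to this design, so those experiments could not have revealed a floor. Table 1 shows what happens when only the logger is changed.

| Logger $e_1(z)$ | Bounded outcomes ($\alpha=0$) | Smooth outcomes ($\alpha\ge5$) |
|---|---|---|
| Logistic, $1/(1+e^{-z})$ | $0$ | $0$ |
| Probit, $\Phi(z)$ | $q^{-5/2}$ | $q^{-5}$ |
| Exploring, $\theta+(1-2\theta)/(1+e^{-z})$, $0<\theta<\frac12$ | $q^{-3/2}$ | $q^{-3}$ |

*Table 1: Order of $b_q^*$ for three loggers.*

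For the exploring logger, let $\ell=\log((1-\theta)/\theta)>0$. Then $h_1$ has poles with real part $-\ell$, and $h_2$ has poles with real part $\ell$. A positive transform extends holomorphically to $\operatorname{Re}s>0$. So for $\pi_1(x)=\mathbf 1\{x>x_0\}$, Lemma 6 applies to treatment 1 if $x_0>-\ell$ and to treatment 2 if $x_0<\ell$. Every such policy therefore has floor $\exp(-\Theta(q^{1/3}))$.

The lower bounds hold at every $n$. With this logger and bounded outcomes, monotone evaluation with risk $O(n^{-1/2})$ thus requires $\Omega(n^{1/3})$ proxies for the worst policy and $\Omega(\log^3n)$ proxies for one of these thresholds.

## 6 Conclusion

Consistent policy evaluation with latent confounders generally requires an estimate that decreases when some outcomes improve. Among smooth two-treatment models with Gaussian proxies, logistic logging is the only case in which monotone estimators can evaluate every policy. We found the sharp order of the unavoidable error in all the other cases.

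Our rates assume two treatments and a logger that does not see the proxy noise. The upper bounds concern the limit $n\to\infty$ at each $q$. Rates for more treatments, and upper bounds that are joint in $n$ and $q$, remain open.

## A Omitted Proofs

### A.1 Proof of Theorem 1

**Lower bound.** Take $\mu\in\mathcal F$ with $\bar\nu\ge0$. Consider two models with outcomes in $\{-1,1\}$ and mean functions $\mu$ and $-\mu$. Given all $(X_i,T_i)$, the outcomes are independent signs with means $\pm\nu_{T_i}(X_i,T_i)$. We can therefore couple the models so that $Y_i^+\ge Y_i^-$ for all $i$. A monotone estimator then has $\hat\tau^+\ge\hat\tau^-$, so
$$
|\hat\tau^+-\tau^\pi(\mu)|+|\hat\tau^--\tau^\pi(-\mu)|\ge-2\tau^\pi(\mu).
$$
Take expectations, and then the supremum over $\mu$.

**Duality.** For the three choices of $\mathcal W$, in the order of the theorem, let $\mathcal C$ consist of the bounded functions $w(X,T)$ that are nonnegative, nonnegative with mean one, or unrestricted. Define
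$$
\operatorname{bias}(w)=\sup_{\mu\in\mathcal F}\{\mathbb E[w\bar\nu]-\tau^\pi(\mu)\}.
$$
By symmetry of $\mathcal F$, this is also the supremum of the absolute value.

The set $\mathcal F$ is convex and weak-* compact in $L^\infty(\mathbb P_Z)^m$, by Banach–Alaoglu or Arzelà–Ascoli. The expression in braces is affine and continuous in each argument. The minimax theorem of Sion (1958) gives
$$
b_{\mathcal C}:=\inf_{w\in\mathcal C}\operatorname{bias}(w)=\max_{\mu\in\mathcal F}\inf_{w\in\mathcal C}\{\mathbb E[w\bar\nu]-\tau^\pi(\mu)\}. \tag{4}
$$
This equals $b(\pi)$ in the first case and zero in the third.

In the second case the inner infimum is $\operatorname{ess\,inf}\bar\nu-\tau^\pi(\mu)$. Testing with $\mu\equiv1$ shows $|\mathbb Ew-1|\le\operatorname{bias}(w)$. Hence $\operatorname{bias}(w/\mathbb Ew)\le2\operatorname{bias}(w)$ for positive $w$, and so $b_{\mathcal C}\le2b(\pi)$.

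**Convergence.** For $W_i=w(X_i,T_i)$, the functional $B(W,\cdot)$ is an average of bounded iid vectors
$$
\Big(\big(W_i\mathbf 1\{T_i=t\}-\pi_t(X_i)\big)\varphi(\cdot\,;X_i,T_i)\Big)_{t\le m}\in L^1(\mathbb P_Z)^m.
$$
Such averages converge in norm almost surely in any separable Banach space (Ledoux and Talagrand, 1991, Ch. 7). Thus $\Psi(W)\to\operatorname{bias}(w)$. Likewise
$$
\delta_n:=\sup_{\mu\in\mathcal F}\Big|\frac1n\sum_{i,t}\pi_t(X_i)\nu_t(X_i,T_i)-\tau^\pi(\mu)\Big|\to0.
$$

Use these weights in (1), divided by their sample mean in the simplex case. This shows that the optimal objective has limit superior at most $b_{\mathcal C}^2$. Conversely, the maximizer $\mu^*$ in (4) satisfies $B(W,\mu^*)\ge b_{\mathcal C}-\delta_n$ for all $W\in\mathcal W$, almost surely. It follows that $\Psi(W^*)\to b_{\mathcal C}$ and $\|W^*\|_2/n\to0$ almost surely. Both sequences are bounded, by comparison with $W\equiv1$.

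Finally,
$$
\hat\tau_W-\tau^\pi=\frac1n\sum_iW_i\big(Y_i-\nu_{T_i}(X_i,T_i)\big)+B(W,\mu)+\Big(\frac1n\sum_{i,t}\pi_t(X_i)\nu_t(X_i,T_i)-\tau^\pi\Big). \tag{5}
$$
The first term has conditional second moment at most $\|W\|_2^2/n^2$. So the risk is at most $\mathbb E[\|W^*\|_2/n+\Psi(W^*)+\delta_n]$, which tends to $b_{\mathcal C}$. ∎

### A.2 Proof of Theorem 2

Suppose $b(\pi)=0$ for every deterministic policy. Let $u$ be bounded and supported on $A\cup A'$, with $\mathbb E[u(Z)\mid X]\ge0$. Set $\mu_t=cu/e_t$ for a small $c>0$, and set the other outcome functions to zero. Since $T\perp X\mid Z$, this gives $\bar\nu\ge0$.

The policy that assigns $t$ exactly where $\mathbb E[\mu_t(Z)\mid X]<0$ must then have nonnegative value. Hence $\mathbb E[u(Z)/e_t(Z)\mid X]\ge0$. Repeating the argument gives $\mathbb E[u(Z)e_t(Z)^{-j}]\ge0$ for every $j$.

By hypothesis we may take $u=M\mathbf 1_{A'}/\mathbb P_Z(A')-\mathbf 1_A/\mathbb P_Z(A)$. But then
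$$
\mathbb E[u(Z)e_t(Z)^{-j}]\le M\big(\inf\nolimits_{A'}e_t\big)^{-j}-\big(\sup\nolimits_Ae_t\big)^{-j},
$$
which is negative for large $j$. ∎

### A.3 Proof of Lemma 1

Let $\phi_\sigma$ be the density of $\sigma\xi$. Completing the square gives
$$
e^{\beta^\top z}\phi_\sigma(x-z)=e^{\beta^\top x+\epsilon|\beta|^2/2}\phi_\sigma(x+\epsilon\beta-z).
$$
Since $h_t(z)=\sum_s\exp(c_s-c_t+\beta_{st}^\top z)$, integrating against $\pi_t(x)$ yields $\widetilde{w(\cdot,t)}=h_t\tilde\pi_t$. Thus $\mathbb E[w\bar\nu]=\tau^\pi(\mu)$ for all $\mu$. As $w\ge0$, this implies $b(\pi)=0$.

The weights have mean one and, by Assumption 3, finite variance. For an RKHS ball, their imbalance $\Psi$ is the norm of an average of centered, square-integrable iid Hilbert space vectors. It is therefore $O_p(n^{-1/2})$. Dividing the weights by their sample mean changes $\Psi$ by $O_p(n^{-1/2})$. So the optimal objective on the simplex is $O_p(1/n)$, and all three terms of (5) are $O_p(n^{-1/2})$. ∎

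### A.4 Proof of Lemma 2

Each closed set $\{e_1\ge c\}$ is convex, and so is its complement $\{e_2>1-c\}$. It is therefore empty, all of $\mathbb R^p$, or a half-space. Nested half-spaces have the same normal, so $e_1$ is a nondecreasing function of one projection.

We may now take $p=1$ and $e_1$ nonconstant. Then $h_2$ is convex, nondecreasing and nonconstant, so it tends to infinity at $+\infty$. Consequently $u=h_1-1=e_2/e_1$ tends to zero there.

Suppose there is no obstruction of order two. Taking $P(s)=s(s+c)$ shows that $(\partial+c)^2u$ is convex for every real $c$. Its convolution with any smooth, compactly supported probability density is convex and tends to zero at $+\infty$, so it is nonnegative. Hence $u''+2cu'+c^2u\ge0$ for all $c$, which says that $\log u$ is convex.

The same argument at $-\infty$, applied to $h_2-1=1/u$, shows that $\log u$ is concave. So $\log u$ is affine. ∎

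### A.5 Proof of Lemma 3

Translate and rotate so that $z_0=0$ and $\partial_v=\partial_1$. This changes Hölder norms by at most a constant factor.

**Positivity for every $q$.** Suppose $b_q^*=0$. Let $\pi_t$ be the indicator of the ball $\mathbb B_\eta$ of radius $\eta$ about zero. By (4) there are bounded $w_j\ge0$ whose bias tends to zero. Testing with smooth compactly supported $\mu_t$ shows that $\widetilde{w_j(\cdot,t)}\to h\tilde\pi_t$ as distributions.

For any bounded $w\ge0$,
$$
P(\partial_1)^2\big[e^{|z|^2/(2\epsilon)}\tilde w(z)\big]=\int P(x_1/\epsilon)^2e^{x^\top z/\epsilon}w(x)\phi_\sigma(x)\,dx\ge0.
$$
Hence $P(\partial_1)^2[h(z)e^{|z|^2/(2\epsilon)}\tilde\pi_t(z)]\ge0$. As $\eta\to0$, the function $e^{|z|^2/(2\epsilon)}\tilde\pi_t(z)/|\mathbb B_\eta|$ tends to a positive constant, locally uniformly with all derivatives. So $P(\partial_1)^2h\ge0$, a contradiction.

**Cutoffs.** Fix smooth $\psi,\chi$ with values in $[0,1]$. Let $\psi=1$ on $\mathbb B_1$ and $\psi=0$ off $\mathbb B_2$. Let $\chi=1$ on $\mathbb B_4$ and $\chi=0$ off $\mathbb B_5$.

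**Lemma 7.** *Let $g$ be bounded, with $g\ge-e^{q/8}$ everywhere, $g\ge0$ off $\mathbb B_2$, and $g\ge e^{-q/8}$ on $\mathbb B_3\setminus\mathbb B_2$. If $q$ is large, then $\tilde g(x)\ge0$ for all $|x|>3$.*

*Proof.* The ball of radius $1/4$ about $11x/(4|x|)$ lies in the annulus and within distance $|x|-5/2$ of $x$. The ball $\mathbb B_2$ is at distance $|x|-2$. The squares of these distances differ by at least $3/4$. So the positive contribution to $\tilde g(x)$ is at least $c\,e^{3q/8-q/4}$ times the negative one. ∎

**The outcome function.** Put $L=\sigma$ if $\alpha\le r$, and $L=1$ otherwise. Let $d=\epsilon/L$, which tends to zero, and define
$$
G_0(x)=d^{2k}P\big(\sin(x_1/L)/d\big)^2\ge0.
$$
This is a trigonometric polynomial in $x_1/L$ of degree at most $2k$, with bounded coefficients. Multiply its $j$th harmonic by $\exp(j^2\epsilon/(2L^2))$ to obtain $g_0$. Then $\tilde g_0=G_0$ and $|\partial_1^jg_0|\le C_jL^{-j}$. Choose a constant $A\ge\max(1,\sup|g_0|)$ and set
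$$
g=\chi\cdot\big(\psi g_0+(1-\psi)A+\epsilon^r\big).
$$

On $\mathbb B_4$ we have $g\ge g_0+\epsilon^r$. For $|x|\le3$ and large $q$, this gives $\tilde g(x)\ge G_0(x)+\epsilon^r-C\,\mathbb P(\sigma|\xi|>1)\ge0$. Lemma 7 covers $|x|>3$. Also, $\mu_t=cL^\alpha gh/f$ belongs to $\mathcal H_\alpha$ for a small constant $c$. So $\mu_t$ is feasible in (2).

**The policy.** The continuous function
$$
\Xi(x,u)=\sum_{j<r}\partial_1^jh(x)\,(P^2)^{(j)}(u)/j!
$$
has $\Xi(0,0)=P(\partial_1)^2h(0)<0$. Choose $a\le1/2$ such that $\Xi\le-c$ whenever $|x|,|u|\le a$. Let $E$ consist of the $x\in\mathbb B_a$ with $x_1=x^*+\epsilon u$, where $|u|\le a$ and $x^*$ is a multiple of the period of $\sin(\cdot/L)$. Its volume is at least $cd$.

On $\mathbb B_a$ we have $\widetilde{hg}=\widetilde{hg_0}+O(\epsilon^r)$. The remainder in (3) for $g_0$ is $O(\sigma^r(\sigma/L)^r)=O(d^r)$. Moreover, $\sin(du)/d\to u$ with all derivatives on $[-a,a]$. Hence, uniformly on $E$,
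$$
\widetilde{hg}(x)=d^{2k}\big(\Xi(x,u)+o(1)\big).
$$
Taking $\pi_t=\mathbf 1_E$ in (2) gives $b(\pi)\ge cL^\alpha d^{2k+1}=c\,\sigma^{r+\min(\alpha,r)}$. ∎

### A.6 Proof of Lemma 4

We first bound the set on which a function is small compared with its derivatives.

**Lemma 8.** *Let $r\ge2$ and $F\in C^r[-2,2]$, with $|F^{(j)}|\le1$ for $0\le j\le r$. For $\delta>0$ define*
$$
\rho(y)=\max_{0\le j<r}|F^{(j)}(y)|^{1/(r-j)},\qquad S_\delta=\Big\{y\in[-1,1]:|F(y)|\le\max_{1\le j<r}\delta^j|F^{(j)}(y)|\Big\}.
$$
*Then $\int_{S_\delta}\rho\le C_r\delta$.*

*Proof.* Fix $y_0\in[-1,1]$ with $\rho_0=\rho(y_0)>0$. Let $I$ be the open interval of radius $\rho_0/12$ about $y_0$, and put $U(s)=\rho_0^{-r}F(y_0+\rho_0s)$. We have $|U^{(r)}|\le1$ and $|U^{(j)}(0)|\le1$ for $j<r$, with equality at some index $J<r$. By Taylor's theorem, $|U^{(j)}|\le3$ on $[-1,1]$ for all $j\le r$. It follows that $|U^{(J)}|\ge1/2$ on $[-1/6,1/6]$ and that $\rho\le3\rho_0$ on $I$.

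We claim that $|S_\delta\cap I|\le C_r\delta$. Put $t_j=10^j\delta/\rho_0$ and $a_j=t_1\cdots t_j$, with $a_0=1$. The claim is immediate if $t_r>1/24$, so assume $t_r\le1/24$.

Let $s$ correspond to a point of $S_\delta\cap I$, and choose $j<r$ to maximize $a_j|U^{(j)}(s)|$. The maximum is at least $a_J/2$, whereas $a_i\sup|U^{(i)}|\le a_J/8$ for $J<i\le r$. So $j\le J$. The definition of $S_\delta$ excludes $j=0$. Writing $D=|U^{(j)}(s)|>0$, we obtain
$$
|U^{(j-1)}(s)|\le t_jD,\qquad |U^{(j+i)}(s)|\le(10t_j)^{-i}D\quad(1\le i\le r-j),
$$
and for $i=r-j$ the second bound holds throughout $[-1,1]$.

Within distance $2t_j$ of $s$, the function $U^{(j)}$ therefore changes by at most $(e^{1/5}-1)D<D/2$. Hence $U^{(j-1)}$ has a zero within that distance, and this zero lies in $[-1/6,1/6]$. By Rolle's theorem, $U,\dots,U^{(J-1)}$ together have at most $r^2$ zeros there. So all such $s$ lie in $r^2$ intervals of length $4t_r$, which proves the claim.

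We conclude that $\int_{S_\delta\cap I}\rho\le C_r\delta|I|$. Any compact subset of $[-1,1]\cap\{\rho>0\}$ has a finite cover by such intervals in which no point is covered more than twice. Their total length is at most eight. Summing proves the lemma. ∎

**Localization.** We may assume $\alpha\le r$, since otherwise $\mathcal H_\alpha\subseteq C\mathcal H_r$. By (2), it suffices to show that $G\ge0$ implies $\int H_-\le C\sigma^{r+\alpha}$, where $H_-=\max(-H,0)$. When $r=5$, Lemma 2 lets us assume that $h$ depends only on $z_1$.

Let $Q$ be the unit cube centered at $x_0\in\mathbb Z^p$, and let $Q^*$ be the concentric ball of radius $\sqrt p+10$. In this proof, $M\ge1$ denotes any quantity at most $Ce^{C|x_0|}$, and $\omega>0$ denotes any quantity at most $C_Ne^{-N|x_0|}$ for all $N$. Neither depends on $\sigma$ or $\mu$, and both may change from line to line. In particular, $M\omega$ is again an $\omega$.

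It is enough to prove $\int_QH_-\le\omega\sigma^{r+\alpha}$ and sum over cubes. Since $\int_Q|H|\le\int_Q\tilde f\le\omega$, this is automatic when $1/\sigma\le M$. So we may assume that $1/\sigma$ exceeds any given $M$.

Replace $(h,g)$ by $(h/h(x_0),\,h(x_0)g)$, which leaves $H$ unchanged. Assumption 3 gives
$$
|\partial^jh^{\pm1}(x_0+u)|\le C_j(1+|x_0|+|u|)^{|j|}e^{C(1+|x_0|)|u|+C|u|^2},\qquad |\partial^jf(x_0+u)|\le C_{j,N}e^{N|u|-N|x_0|}.
$$
Apply Taylor's theorem at $x\in Q^*$ and integrate these bounds against $\mathcal N(x,\epsilon I)$. This yields two sets of estimates.

- We have $\Delta_r(h)\le M\sigma^r$. The derivatives of $\tilde h$ through order five are at most $M$, and so is $1/\tilde h$, by Jensen's inequality.
- The function $g$ is within $L^2$ distance $\omega\sigma^\alpha$ of its Taylor polynomial of degree $\lceil\alpha\rceil-1$, whose coefficients are at most $\omega$. For $\alpha=0$ this polynomial is zero.

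The second estimate gives $\Delta_r(g)\le\omega\sigma^\alpha$. With the Hermite formula, it also gives $|\partial^jG|\le\omega\sigma^{\alpha-r}$ for $|j|\le r$. So we can write $G=\omega\sigma^{\alpha-r}F$, where $F\ge0$ and all directional derivatives of $F$ of orders $0,\dots,r$ are bounded by one on $Q^*$. By (3), it remains to prove
$$
\int_Q(\Lambda F)_-\le M\epsilon^r,\qquad\text{where}\quad \Lambda F=\sum_{|j|<r}\frac{\epsilon^{|j|}}{j!}\frac{\partial^j\tilde h}{\tilde h}\,\partial^jF. \tag{6}
$$

**The case $r=3$.** The first and second derivatives of $F$ are controlled by those along finitely many fixed directions $v$. So for some $\delta=M\epsilon\le1$, $\Lambda F$ is at least the average over these directions of
$$
F-\tfrac12\delta|\partial_vF|-\tfrac12\delta^2|\partial_v^2F|.
$$
Restrict one such expression to a line in direction $v$, and cover the part of the line in $Q$ by boundedly many intervals of length two. On each interval the expression is nonnegative off $S_\delta$.

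The inequalities $F(y\pm\delta)\ge0$ give $\delta|F'|\le F+\delta^2|F''|/2+\delta^3/6$. So the expression is always at least $-\delta^2\rho-\delta^3$. By Lemma 8, its negative part has integral at most $C\delta^3$. Fubini's theorem gives (6).

**The case $r=5$.** Work on a line in the first coordinate direction. Mixtures of log-convex functions are log-convex, so $\lambda=\log\tilde h$ is convex. At a point $x$, put
$$
\kappa_2=\lambda''(x),\quad \kappa_3=\lambda'''(x),\quad \kappa_4=\lambda''''(x)+3\kappa_2^2,\quad y=x+\epsilon\lambda'(x).
$$
We have $\Lambda F(x)=\tilde h(x)^{-1}[R(\partial)\tilde h](x)$, where $R(s)=\sum_{j\le4}\epsilon^jF^{(j)}(x)s^j/j!$. Expanding $R$ in powers of $s-\lambda'(x)$ gives $\Lambda F(x)=A+O(M\epsilon^5)$, with
$$
A=F(y)+\frac{\kappa_2}{2}\epsilon^2F''(y)+\frac{\kappa_3}{6}\epsilon^3F'''(y)+\frac{\kappa_4}{24}\epsilon^4F''''(y).
$$
For a suitable $\delta=M\epsilon$, we have $A\ge0$ unless $y\in S_\delta$.

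Next, $0\le\lambda''(x+u)\le\kappa_2+\kappa_3u+Mu^2$ for $|u|\le1$, where we may take $M\ge|\kappa_3|$. Minimizing over $u$ gives Glaeser's inequality $\kappa_3^2\le4M\kappa_2$. If $\kappa_2>0$, let $V$ be the mean-zero random variable supported on the roots of $s^2-(\kappa_3/\kappa_2)s-\kappa_2$. Then
$$
\mathbb EV^2=\kappa_2,\qquad \mathbb EV^3=\kappa_3,\qquad \mathbb EV^4=\kappa_2^2+\kappa_3^2/\kappa_2\le M.
$$
If $\kappa_2=0$, then $\kappa_3=0$ and we take $V=0$.

Let $P_3(u)=\sum_{j\le3}F^{(j)}(y)u^j/j!$ and $\rho=\rho(y)$. We claim that $P_3(u)\ge-2\rho u^4$ for all real $u$. For $|u|\le\rho$, this follows from $F(y+u)\ge0$ and Taylor's theorem. For $|u|>\rho$, it follows from $F(y)\ge0$ and the bounds $|F^{(j)}(y)u^j|\le\rho u^4$ for $j=1,2,3$. Therefore
$$
A=\mathbb EP_3(\epsilon V)+\kappa_4\epsilon^4F''''(y)/24\ge-M\epsilon^4\rho(y).
$$
So $A_-\le M\epsilon^4\rho(y)\mathbf 1_{S_\delta}(y)$. Since $dy/dx=1+\epsilon\kappa_2\ge1$, Lemma 8 and Fubini's theorem give (6). ∎

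### A.7 Proof of Lemma 5

After a translation and possibly a reflection, we must bound $\int_0^\infty H$ from below, given $G\ge0$ and $|g|\le f$.

Cauchy's estimate gives $|h^{(j)}|,|\tilde h^{(j)}|\le Mj!\,a^{-j}$ on $\mathbb R$. For integers $K\asymp q^{1/3}$, it follows that
$$
\Delta_{K+1}(h)\le M\big(\sigma\sqrt{2K+2}/a\big)^{K+1}\le e^{-NK} \tag{7}
$$
for every fixed $N$ and large $q$, uniformly in $x$. Also $\tilde h\ge1$ and $\int(\widetilde{f^2})^{1/2}\le C$. So (3) yields
$$
\int_0^\infty H\ge\int_0^\infty G-M\sum_{j=1}^K(\epsilon/a)^j\int_0^\infty|G^{(j)}|-Ce^{-K}. \tag{8}
$$

Partition $(0,\infty)$ into intervals $I$ of radius $A=\sigma\sqrt K/8$. Let $\omega_I$ be the supremum of $\tilde f$ within distance one of the center of $I$. Then $\sum_I|I|\omega_I\le C$.

The function $G$ is entire, with $|G(x+iy)|\le e^{y^2/(2\epsilon)}\tilde f(x)$. Thus $|G|\le e^{K/2}\omega_I$ on the disc of radius $8A$ about the center of $I$. Let $P$ be its Taylor polynomial of degree $K$ at that center. On the disc of radius $2A$,
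$$
|G-P|\le4^{-K}e^{K/2}\omega_I\le e^{-K/2}\omega_I.
$$
By Cauchy's estimate, $|(G-P)^{(j)}|\le(K/A)^je^{-K/2}\omega_I$ on $I$ for $j\le K$.

The $L^1$ Markov inequality states that $\int_I|P'|\le(CK^2/A)\int_I|P|$ for every polynomial of degree at most $K$, with an absolute constant $C$ (Hille et al., 1937). Apply it $j$ times, use $G\ge0$, and sum over $I$:
$$
\int_0^\infty|G^{(j)}|\le\big(CK^{3/2}/\sigma\big)^j\Big(\int_0^\infty G+Ce^{-K/2}\Big).
$$

Take $K=\lfloor\eta q^{1/3}\rfloor$, so that $\epsilon K^{3/2}/\sigma\le\eta^{3/2}$. Choose the constant $\eta$ so small that $M\sum_{j\ge1}(C\eta^{3/2}/a)^j\le1$. Then (8) gives $\int_0^\infty H\ge-Ce^{-K/2}$. Adding the two treatments in (2) completes the proof. ∎

### A.8 Proof of Lemma 6

Take $x_0=0$ and $\pi_t=\mathbf 1_{(0,\infty)}$, and put $k(s)=h(-s)/s$.

We use two classical facts (Widder, 1941, Chs. VI and II). First, a continuous function on $(0,2\delta)$ whose matrices $(k(s_i+s_j))$ are positive semidefinite for all $s_i\in(0,\delta)$ is the two-sided Laplace transform of a positive measure. Second, a finite endpoint of the interval of convergence of such a transform is a singularity.

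Our $k$ is analytic on $(0,\infty)$, so such a representation near zero would extend to all $s>0$. The hypothesis therefore provides finitely many $s_i\in(0,a/6)$ and real $c_i$ with
$$
\sum_{i,j}c_ic_jk(s_i+s_j)<0. \tag{9}
$$

**A test function of order $1/2$.** Define
$$
\mathcal L(\Gamma)=h(0)\int_0^\infty\Gamma-\sum_{j\ge1}\frac{h^{(j)}(0)}{j!}\Gamma^{(j-1)}(0).
$$
For $0<s<a$, we have $\mathcal L(e^{-s\,\cdot})=k(s)$. With $\operatorname{sinc}z=\sin z/z$ and $N\ge2$, consider the entire functions
$$
E_N(u)=\big(\operatorname{sinc}\sqrt{6u/N}\big)^N,\qquad \Gamma_N(u)=\Big(\sum_ic_iE_N(s_iu)\Big)^2.
$$

The power series shows that $E_N(u)\to e^{-u}$ locally uniformly and that $|E_N(u)|\le e^{|u|}$. Hence $|\Gamma_N^{(j)}(0)|\le C(ea/3)^j$, by Cauchy's estimate. For real $z$ we have $\operatorname{sinc}^2z\le(1+z^2/3)^{-1}$, so $|E_N(u)|\le(1+u)^{-1}$ for $u\ge0$. By dominated convergence, $\mathcal L(\Gamma_N)$ tends to the left side of (9).

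Fix $\Gamma=\Gamma_N$ with $\mathcal L(\Gamma)<0$. It is nonnegative on $\mathbb R$. The bounds $|\operatorname{sinc}z|\le Ce^{|\operatorname{Im}z|}/(1+|z|)$ and $|\operatorname{Im}\sqrt u|^2\le\operatorname{dist}(u,\mathbb R_+)$ give
$$
|\Gamma(u)|\le C(1+|u|)^{-2}\exp\big(C\operatorname{dist}(u,\mathbb R_+)^{1/2}\big),\qquad u\in\mathbb C. \tag{10}
$$

**The outcome function.** Let $K=\lceil q^{1/3}\rceil$ and
$$
G_0(z)=\Gamma(z/\epsilon)e^{-z^2/(4\epsilon)},\qquad g_0(z)=\mathbb E\,G_0(z+i\sigma\xi).
$$
Young's inequality gives $C|z/\epsilon|^{1/2}\le C'K+|z|^2/(8\epsilon)$. Hence
$$
|G_0(x+iy)|\le\exp\big(CK+(3y^2-x^2)/(8\epsilon)\big).
$$
So $g_0$ is well defined, entire, and real on $\mathbb R$. The mean value property, applied to a rotation-invariant complex Gaussian, gives $\tilde g_0=G_0$. Cauchy's estimate on discs of radius $\sigma$ gives
$$
|g_0^{(j)}(x)|\le\exp\big(CK-x^2/(16\epsilon)\big),\qquad 0\le j\le\lceil\alpha\rceil. \tag{11}
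$$

With the cutoffs of Appendix A.5, put $g=\psi g_0+e^{-q/20}\chi$. For $|x|\le3$ and large $q$,
$$
\tilde g(x)\ge G_0(x)-e^{CK-q/16}+\tfrac12e^{-q/20}\ge0.
$$
Lemma 7 covers $|x|>3$. By (11), $\mu_t=e^{-C_1K}gh/f$ is feasible in (2) for a large enough constant $C_1$.

**The value.** By (11), $\int|g-g_0|=o(\epsilon)$ and $\int(\widetilde{g_0^2})^{1/2}\le e^{CK}$. Apply (3) and (7) to $g_0$, and substitute $x=\epsilon u$. With $\Gamma_\epsilon(u)=\Gamma(u)e^{-\epsilon u^2/4}$, this gives
$$
\frac1\epsilon\int_0^\infty\widetilde{hg}=\sum_{j=0}^K\int_0^\infty\frac{\tilde h^{(j)}(\epsilon u)}{j!}\,\Gamma_\epsilon^{(j)}(u)\,du+o(1).
$$

For $1\le j\le K$, apply Cauchy's estimate on the circle of radius $2j/a$ about $u$. Using (10) and $\epsilon K^2\to0$, the $j$th integrand is at most $C2^{-j}e^{C\sqrt j}(1+u)^{-2}$ in absolute value. This bound also holds for $j=0$. By dominated convergence, the right side tends to
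$$
\sum_{j\ge0}\frac{h^{(j)}(0)}{j!}\int_0^\infty\Gamma^{(j)}=\mathcal L(\Gamma)<0.
$$
Therefore $b(\pi)\ge\tfrac12|\mathcal L(\Gamma)|\,\epsilon\,e^{-C_1K}\ge\exp(-Cq^{1/3})$ for large $q$. Reflection gives the other orientation. ∎

### A.9 Proof of Theorem 4

The upper bound is Lemma 5. Suppose Lemma 6 applies to neither threshold policy at each of two cutoffs $x'<x$. Then $h_1(x-s)/s$ and $h_1(x'+s)/s$ are both positive transforms.

A positive transform $k$ extends holomorphically to $\operatorname{Re}s>0$, with $|k(s)|\le k(\operatorname{Re}s)$. So $h_1$ extends to the overlapping half-planes $\operatorname{Re}z<x$ and $\operatorname{Re}z>x'$, where it satisfies, respectively,
$$
|h_1(z)|\le\frac{M|z-x|}{x-\operatorname{Re}z},\qquad |h_1(z)|\le\frac{M|z-x'|}{\operatorname{Re}z-x'}.
$$
The extensions agree on $(x',x)$ and hence on the overlap. Using each bound on its own side of $\operatorname{Re}z=(x+x')/2$, we see that $h_1$ is entire and $O(1+|z|)$. By Liouville's theorem it is affine. It is bounded on $\mathbb R$, so it is constant, contrary to the hypothesis. ∎
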